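\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Po}{\operatorname{Po}}

\title{Random 3-Exact Cover Is Satisfiable and Has No Overlap Gap\\ up to Density 0.57}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every fixed $r\le 0.57$ a random instance of 3-Exact Cover with $n$ variables and $rn$ clauses is, with high probability, satisfiable, and that the Hamming distances between its solutions are exactly the integers from $0$ to the diameter of the solution set. Satisfiability was known for $r\le 0.546$ (Kalapala and Moore), and the absence of an overlap gap for $r<1/6$ (Istrate and Negrea). The predicted satisfiability threshold is about $0.626$.

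We also show that the $q$-overlap threshold of 3-Exact Cover is at least $0.57$ for all $q\ge 0.421$, where the previous lower bound was $1/6$, and that it equals $q+O(q^2)$ as $q\to0$.
\end{abstract}

\section{Introduction}

Statistical physics predicts that the solutions of many random constraint satisfaction problems split into distant clusters shortly before they disappear. One way to detect this rigorously is to look at the overlaps of pairs of solutions. M\'ezard, Mora and Zecchina \cite{MMZ} showed for random $k$-SAT with large $k$ that at suitable densities there is an \emph{overlap gap}: close pairs and distant pairs exist, but some intermediate distances do not occur.

Istrate and Negrea \cite{IN} began the same program for random $k$-Exact Cover, also called positive 1-in-$k$ SAT, and stated their belief that it too has an overlap gap. They bounded the density up to which there are two solutions of overlap about $q$. Their upper bound is a first moment estimate. Their lower bound, for $k=3$, comes from an algorithm and never exceeds $1/6$. They also observed that there is no gap below density $1/(k(k-1))$, where the formula falls apart into small components. They report that the second moment method leads to an intractable optimization in 16 variables.

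For $k=3$ the density $1/6$ is far from the satisfiability threshold. The cavity method places that threshold at about $0.626$ \cite{RSZ}, and Knysh, Smelyanskiy and Morris \cite{KSM} derive the upper bound $0.644$. The best lower bound known to us is $0.546$, obtained in 2005 by Kalapala and Moore \cite{KM} from the analysis of a greedy algorithm.

In this paper we show that random 3-Exact Cover is satisfiable and has no overlap gap at any density up to $0.57$. The second statement holds in an exact form: not one integer distance below the diameter is missing. We also improve the lower bound of \cite{IN} for every $q$, and determine the $q$-overlap threshold to first order as $q\to0$.

We avoid the 16 variables by taking the second moment of single solutions, which reduces to an inequality in one variable. This yields two solutions that locally look independent, and explicit local changes to them give all distances up to $0.579n$. Larger distances need no probabilistic estimate, because a connected difference between two solutions has at most one more variable than the formula has clauses.

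The moment computation extends that of Moore \cite{Moore} for regular instances; see also \cite{CFMR}, and \cite{ZM} for instances of minimum degree two. Our instances have linearly many variables of degree one, so their solutions are not isolated as they are in those models. Weighting the solutions is an idea of Achlioptas and Peres \cite{AP}, and conditioning on the degrees was used for $k$-SAT by Coja-Oghlan and Panagiotou \cite{COP}. We also use small subgraph conditioning \cite{RW,Janson} and a transfer from a planted model in the manner of \cite{ACO}.

We do not decide whether a gap opens for $k=3$ between $0.57$ and the satisfiability threshold, and we prove nothing about $k\ge4$.

\section{Preliminaries}

We use standard facts about configuration models: the Poisson limit of short cycle counts, and the convergence of neighborhood statistics to those of a branching process. An event holds \emph{w.h.p.} if its probability tends to $1$ as $n\to\infty$.

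\begin{definition}
An instance of \emph{3-Exact Cover} consists of $n$ boolean variables and $m$ clauses, each a set of three variables. A \emph{solution} is an assignment with exactly one true variable in every clause. The random instance $\Phi(n,r)$ has $m=\lfloor rn\rfloor$ independent uniformly random clauses.
\end{definition}

The \emph{degree} $d_v$ of a variable $v$ is its number of occurrences, and $v$ is \emph{isolated} if $d_v=0$. We write $I$ for the number of isolated variables, and put
\[
d=3r,\qquad p_j=e^{-d}d^j/j!.
\]
W.h.p. the maximum degree of $\Phi(n,r)$ is at most $\ln n$, and $I=(e^{-d}+o(1))n$.

\begin{definition}
The \emph{overlap} of two assignments $A,B$ is $1-\dist(A,B)/n$, where $\dist$ is the Hamming distance. We denote by $\cD(\Phi)$ the set of all values $\dist(A,B)$, where $A$ and $B$ are solutions of $\Phi$, possibly equal. The \emph{$q$-overlap problem} of \cite{IN} asks for two solutions of overlap $q+o(1)$.
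\end{definition}

\begin{definition}\label{def:tree}
In the random tree formula $\cT_d$ every variable, starting with the root, independently has $\Po(d)$ child clauses, and every clause has two new child variables. A \emph{broadcast solution} of $\cT_d$ is generated from the top. The root is true with probability $1/3$. In a child clause of a true variable both children are false. In a child clause of a false variable one child, chosen by a fair coin, is true and the other is false.
\end{definition}

\begin{definition}
With $d=3r$, define
\begin{equation}\label{eq:Q}
a=1-(1-e^{-d})^2,\qquad
\sigma=e^{-d}\big[(1+da)e^{da}-1\big],\qquad
Q(r)=\frac{5(1-e^{-d})-\sigma}{9}.
\end{equation}
\end{definition}

We have $Q(0.57)=0.4200\ldots$, and $Q(r)=r+O(r^2)$ as $r\to0$.

Small subgraph conditioning will be used in the following form.

\begin{proposition}[Janson {\cite[Theorem 1]{Janson}}]\label{prop:janson}
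Let $\lambda_\ell>0$ and $\delta_\ell>-1$ for $\ell\ge1$. For each $n$ let $Z\ge0$, with $\E Z>0$, and nonnegative integer valued $X_1,X_2,\ldots$ be random variables on one probability space. Suppose that, as $n\to\infty$,
\begin{itemize}
\item[(i)] the $X_\ell$ converge jointly to independent $\Po(\lambda_\ell)$ variables;
\item[(ii)] under the law reweighted by $Z/\E Z$, they converge jointly to independent $\Po(\lambda_\ell(1+\delta_\ell))$ variables;
\item[(iii)] $\E Z^2/(\E Z)^2\to\exp(\sum_\ell\lambda_\ell\delta_\ell^2)<\infty$.
\end{itemize}
Then $Z/\E Z$ converges in distribution to an almost surely positive random variable.
\end{proposition}

\section{Results}

Parts (a) and (b) of our main theorem bound the $q$-overlap threshold from above and from below. Part (c) excludes a gap.

\begin{theorem}\label{thm:main}
Fix $r>0$ and $\e>0$, and let $\Phi=\Phi(n,r)$. The following hold w.h.p.
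\begin{itemize}
\item[(a)] Any two solutions of $\Phi$ have overlap at least $1-e^{-3r}-2r-\e$.
\item[(b)] If $r\le0.57$, then $\Phi$ is satisfiable and has two solutions of overlap at most $Q(r)+\e$.
\item[(c)] If $r\le0.57$, then $\cD(\Phi)=\{0,1,\ldots,D\}$ for some integer $D\ge0.579n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:q}
Fix $q\in(0,1)$ and $r>0$.
\begin{itemize}
\item[(i)] Suppose that $r\le0.57$, and that $q\ge0.421$ or $q>Q(r)$. Then w.h.p. $\Phi(n,r)$ has two solutions that agree on exactly $\lceil qn\rceil$ variables.
\item[(ii)] There is an absolute constant $c$ such that, for all sufficiently small $q$, w.h.p. $\Phi(n,r)$ has two solutions of overlap $q+o(1)$ if $r\le q-cq^2$, and has no such pair if $r\ge q+cq^2$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from (b) and (c). For (ii), both $Q(r)$ and $1-e^{-3r}-2r$ are $r+O(r^2)$. Apply (i) at $r=q-cq^2$ and (a) at $r=q+cq^2$, and note that adding clauses only removes solutions.
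\end{proof}

Part (i) improves the lower bound of \cite{IN} for every $q$. That bound requires $r<1/6$ and $q>1-(1+6r)^{-1/2}$. By concavity the last expression exceeds $1.75r$ on $(0,1/6]$, whereas $Q(r)\le5r/3$.

\section{Proof of the upper bound (Theorem~\ref{thm:main} (a))}

Let $H$ be the set of variables on which two solutions agree. Every clause contains a variable that is false in both solutions, so $H$ meets every clause. Hence
\[
m\le\sum_{v\in H}d_v\le|H|+\sum_{v:\,d_v\ge1}(d_v-1)=|H|+3m-(n-I).
\]
Thus $|H|\ge n-I-2m$, which w.h.p. equals $(1-e^{-3r}-2r+o(1))n$. \qed

\section{Proof of the lower bound (Theorem~\ref{thm:main} (b))}\label{sec:lower}

Throughout this section $0<d\le1.71$. We begin with the inequality on which the second moment rests. For $w\in[0,1]$ let
\[
J(w)=(1-w)\ln\big(3(1-w)\big)+2w\ln\frac{3w}2+(2-w)\ln\frac{3(2-w)}4 .
\]
Then $J(w)/3$ is the relative entropy of $(\frac{1-w}3,\frac w3,\frac w3,\frac{2-w}3)$ with respect to $(\frac19,\frac29,\frac29,\frac49)$, and
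\[
J'(w)=\ln\frac{w^2}{(1-w)(2-w)},\qquad J''(w)=\frac1{1-w}+\frac2w+\frac1{2-w}.
\]
For real $\theta$ put $K(\theta)=\max_{w\in[0,1]}(-\theta w-J(w))$, and let $\omega(\theta)$ be the maximizer. Solving $J'(w)=-\theta$ gives, with $s=\sqrt{1+8e^\theta}$,
\[
\omega(\theta)=\frac4{s+3},\qquad K(\theta)=\ln\frac{4(s+3)^3}{27(s-1)(s+1)^2}.
\]
The function $K$ is convex, $K(0)=0$ and $K'=-\omega$. Finally define
\begin{equation}\label{eq:Gamma}
U(\theta)=\sum_{j\ge1}p_{j-1}\frac{K(j\theta)}j,\qquad
\Gamma(\theta)=U(\theta)-2\ln\frac{2+e^{-\theta}}3 .
\end{equation}
Thus $\Gamma(0)=0$ and
\begin{equation}\label{eq:Gammaprime}
\Gamma'(\theta)=g(\theta)-\sum_{j\ge1}p_{j-1}\,\omega(j\theta),\qquad g(\theta)=\frac2{2e^\theta+1}.
\end{equation}

\begin{lemma}\label{lem:gamma}
If $0<d\le1.71$, then $\Gamma(\theta)<0$ for all $\theta\ne0$, and $\lim_{\theta\to\infty}\Gamma(\theta)<0$.
\end{lemma}

\begin{proof}
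By convexity $K(j\theta)/j$ is nondecreasing in $j$, so $\Gamma(\theta)$ is nondecreasing in $d$. We may therefore take $d=1.71$. Write $z=e^\theta$.

We have $\omega'=-f(\omega)$, where $f=1/J''$. Hence $\omega''=ff'$ and $\omega'''=-f\cdot(f'^2+ff'')$, with $f$ and its derivatives evaluated at $\omega$. In terms of $u=4-3w$,
\begin{equation}\label{eq:f}
f(w)=\frac{-u^2+3u+6-8/u}{27},\qquad f'(w)=\frac{2u-3-8/u^2}9,\qquad f''(w)=-\frac{2+16/u^3}3 .
\end{equation}

\emph{The range $z<1$.} For $\theta\le0$ we have $\omega\ge2/3$, so $1\le u\le2$ and $f'<0$. Thus $\omega$ is concave on $(-\infty,0]$. It is also strictly decreasing, so for $\theta<0$ Jensen's inequality gives
\[
\sum_{j\ge1}p_{j-1}\,\omega(j\theta)\le\omega((1+d)\theta)<\omega(3\theta)\le g(\theta).
\]
The last step holds because $1+8z^3-(4z-1)^2=8z(z-1)^2\ge0$. So $\Gamma'>0$ on $(-\infty,0)$, and $\Gamma<0$ there.

\emph{The range $1<z\le16$.} For $\theta\ge0$ we have $2\le u\le4$, so \eqref{eq:f} gives $|f'|\le1/2$ and $-4/3\le f''\le0$. Also $0\le f\le1/6$, since $J''\ge(1+\sqrt2)^2+1/2$. Therefore $|\omega'''|\le1/24$. The function $g$ is twice a shifted and reflected logistic function, so $|g'''|\le1/4$. It follows that for $\theta\ge0$
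\[
|\Gamma^{(4)}(\theta)|\le\frac14+\frac1{24}\sum_{j\ge1}j^3p_{j-1}=\frac14+\frac{1+7d+6d^2+d^3}{24}<M:=1.75 .
\]
Evaluating \eqref{eq:Gamma} and \eqref{eq:Gammaprime} gives the following values, each correct to within $1$. The terms with $j>12$ contribute less than $10^{-6}$ to either series.
\[
\begin{array}{c|rrrrrrr}
z&1&\sqrt2&2&2\sqrt2&4&8&16\\\hline
10^5\,\Gamma&0&-102&-116&-55&-93&-777&-2123\\
10^5\,\Gamma'&0&-271&151&107&-372&-1561&-2209
\end{array}
\]
Let $\theta_0$ and $\theta_1=\theta_0+h$ be the logarithms of two consecutive nodes. The error bound for cubic Hermite interpolation gives, for $x\in[0,1]$,
\begin{equation}\label{eq:hermite}
\Gamma(\theta_0+hx)\le\Gamma(\theta_0)(1-x)^3+3b_1x(1-x)^2+3b_2x^2(1-x)+\Gamma(\theta_1)x^3+\frac{Mh^4}{24}x^2(1-x)^2,
\end{equation}
where $b_1=\Gamma(\theta_0)+h\Gamma'(\theta_0)/3$ and $b_2=\Gamma(\theta_1)-h\Gamma'(\theta_1)/3$. To within $2$, these coefficients are as follows.
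\[
\begin{array}{c|rrrrrr}
z&[1,\sqrt2]&[\sqrt2,2]&[2,2\sqrt2]&[2\sqrt2,4]&[4,8]&[8,16]\\\hline
10^5\,b_1&0&-133&-99&-43&-179&-1137\\
10^5\,b_2&-70&-134&-68&-50&-416&-1612
\end{array}
\]
Since $x^2(1-x)^2\le\frac14[x(1-x)^2+x^2(1-x)]$, the last term of \eqref{eq:hermite} is absorbed by adding $Mh^4/288$ to both $b_1$ and $b_2$. This amount is below $9\cdot10^{-5}$ for $h=\frac12\ln2$ and below $141\cdot10^{-5}$ for $h=\ln2$. On the last five intervals all four coefficients remain negative, so $\Gamma<0$ there.

On the first interval $\Gamma(\theta_0)=b_1=0$ exactly. Here we use $x^2(1-x)^2\le x^2(1-x)$ and add $Mh^4/72<36\cdot10^{-5}$ to $b_2$ alone. It remains negative, so $\Gamma<0$ for $0<x\le1$.

\emph{The range $z\ge16$.} Both $z\,\omega(\theta)$ and $z\,\omega(2\theta)$ increase with $z$. At $z=16$ we have $p_0z\,\omega(\theta)>0.8$ and $p_1z\,\omega(2\theta)>0.4$. Since $z\,g(\theta)<1$, equation \eqref{eq:Gammaprime} shows that $\Gamma$ decreases on this range.
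\end{proof}

We now pass to a configuration model. Give each clause three \emph{slots} and fill the $3m$ slots with independent uniformly random variables. A clause is satisfied when exactly one of its slots holds a true variable. With probability tending to $e^{-d}$ no clause repeats a variable, and conditionally on this event we obtain $\Phi(n,r)$. So a statement that holds w.h.p. in the slot model also holds w.h.p. for $\Phi(n,r)$.

Let $V_j$ be the set of variables of degree $j$, and $n_j=|V_j|$. We condition on the degrees. By the law of large numbers it suffices to treat an arbitrary sequence of degree sequences with
\begin{equation}\label{eq:degrees}
\max_vd_v\le\ln n,\qquad n_j/n\to p_j\ \text{ for each }j,\qquad\sum_vd_v^3=O(n).
\end{equation}
These conditions imply $\nu:=\sum_vd_v^2/(3m)\to1+d<3$. The formula is now a uniformly random matching between the slots and $3m$ \emph{copies} of variables, of which $d_v$ belong to $v$.

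Let $\mu$ be the law under which the variables are true independently with probability $1/3$. Call an assignment \emph{balanced} if, for every $j$, the number of its true variables in $V_j$ is within $n^{2/3}$ of $n_j/3$. By Hoeffding's inequality the unbalanced assignments have $\mu$-measure $\exp(-\Omega(n^{1/3}))$. Define
\[
Z=\sum_{A\text{ a balanced solution}}\mu(A).
\]

\begin{lemma}\label{lem:moments}
Under \eqref{eq:degrees}, with $0<d\le1.71$, we have $\E Z^2/(\E Z)^2\to(1-d/2)^{-1/2}$.
\end{lemma}

\begin{proof}
Put $S(A)=\sum_vd_vA_v$ and $T(A,B)=\sum_vd_vA_vB_v$. Every solution has $S(A)=m$. Let $\xi,\xi'$ be independent sequences of $3m$ independent Bernoulli$(1/3)$ variables, indexed by the slots. For a fixed $A$ with $S(A)=m$, the truth values in the slots are distributed as $\xi$ conditioned on $\sum\xi_i=m$. The sequence $\xi$ satisfies all clauses with probability $(4/9)^m$. Hence
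\begin{equation}\label{eq:first}
\E Z=\Big(\frac49\Big)^m\,\frac{\mu(A\text{ balanced},\ S(A)=m)}{\Pr[\sum\xi_i=m]}.
\end{equation}
Given that $\xi$ and $\xi'$ both satisfy all clauses, $\sum\xi_i\xi_i'$ is binomial with parameters $m$ and $1/3$. Let $\beta(t)$ be the probability that this binomial equals $t$. The same reasoning gives
\begin{equation}\label{eq:second}
\E Z^2=\Big(\frac49\Big)^{2m}\sum_{t=0}^m\beta(t)\frac{N(t)}{N_0(t)},
\end{equation}
where
\begin{align*}
N(t)&=(\mu\otimes\mu)\big(A,B\text{ balanced},\ S(A)=S(B)=m,\ T(A,B)=t\big),\\
N_0(t)&=\Pr\big[\textstyle\sum\xi_i=\sum\xi'_i=m,\ \sum\xi_i\xi_i'=t\big].
\end{align*}
Write $t=(1-w)m=m/3+x\sqrt m$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
\frac{\beta(t)}{N_0(t)}\le m^{O(1)}e^{mC(w)},\qquad C(w)=w\ln\frac{3w}2+(2-w)\ln\frac{3(2-w)}4 .
\end{equation}
For $w$ near $2/3$ the prefactor is $O(m)$, and $C(w)=\frac98(w-\frac23)^2+O(|w-\frac23|^3)$. We consider three ranges of $t$.

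\emph{Bounded $x$.} Let
\[
Y=\sum_vd_v(A_v-\tfrac13)(B_v-\tfrac13)=T(A,B)-\tfrac13\big(S(A)+S(B)\big)+\tfrac m3 .
\]
On the event defining $N(t)$ we have $Y=x\sqrt m$. Under $\mu\otimes\mu$ the variables $S(A)$, $S(B)$, $Y$ are uncorrelated, with means $m,m,0$ and variances $2m\nu/3$, $2m\nu/3$, $4m\nu/27$. The corresponding sums for $\xi,\xi'$ have the same moments with $\nu$ replaced by $1$.

The vector $(S(A),S(B),T)$ obeys the local central limit theorem on $\mathbb Z^3$. Indeed, the $\Theta(n)$ variables of degree one contribute a sum of i.i.d. vectors with values $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, $(1,1,1)$, which obeys the local theorem. The rest is independent of this sum and obeys the ordinary central limit theorem, by \eqref{eq:degrees} and Lyapunov's criterion. Convolving the two gives the claim. The balance condition changes the probabilities negligibly. Consequently, uniformly for bounded $x$,
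\begin{equation}\label{eq:central}
\E Z\sim\Big(\frac49\Big)^m\nu^{-1/2},\qquad
\frac{N(t)}{N_0(t)}\sim\nu^{-3/2}\exp\Big(\frac{27}8\Big(1-\frac1\nu\Big)x^2\Big).
\end{equation}

\emph{The range $|w-2/3|\le\e_0$, for a small constant $\e_0$.} Tilt $\mu\otimes\mu$ by $e^{\tau Y}$, where $\tau=27x/(4\nu\sqrt m)=O(\e_0)$. The tilted law is a product over the variables. Under it each variable of degree one takes each of its four pairs of values with probability bounded below. So every value of $(S(A),S(B),T)$ has tilted probability $O(m^{-3/2})$. By Taylor's theorem and \eqref{eq:degrees}, $\ln\E e^{\tau Y}=2m\nu\tau^2/27+O(n|\tau|^3)$. Therefore
\[
N(t)\le O(m^{-3/2})\,e^{-\tau x\sqrt m}\,\E e^{\tau Y}\le O(m^{-3/2})\exp\Big(\Big(-\frac{27}{8\nu}+O(\e_0)\Big)x^2\Big).
\]
Since $\lim\nu<3$, the limit of $27/(8\nu)$ exceeds $9/8$. For small enough $\e_0$, the estimate \eqref{eq:stirling} then gives a constant $c_0>0$ with
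\begin{equation}\label{eq:dominate}
\beta(t)N(t)/N_0(t)\le O(m^{-1/2})\,e^{-c_0x^2}.
\end{equation}

\emph{The range $|w-2/3|\ge\e_0$.} Let $R_j$ be the number of variables of $V_j$ that are true in $A$ and false in $B$. On the event defining $N(t)$ we have $\sum_jjR_j=wm$. The classes $V_j$ are independent, so for any fixed real $\theta$,
\[
N(t)\le e^{\theta wm}\prod_{j\ge1}\E\big[e^{-\theta jR_j}\,\mathbf 1\{A,B\text{ are balanced on }V_j\}\big].
\]
Fix $j$. For a balanced pair, the frequencies of the values $11,10,01,00$ in $V_j$ are within $o(1)$ of $(\frac{1-w_j}3,\frac{w_j}3,\frac{w_j}3,\frac{2-w_j}3)$ for some $w_j\in[0,1]$. Such a frequency vector has probability at most $\exp(-n_jJ(w_j)/3+o(n))$, and there are polynomially many vectors. So the $j$th factor is at most $\exp(n_jK(j\theta)/3+o(n))$, where $n_j/3\sim mp_{j-1}/j$. The factors with $j>j_0$ have product at most $\exp(|\theta|\sum_{j>j_0}jn_j)=\exp(O(n/j_0^2))$. Letting $j_0$ grow and using \eqref{eq:stirling}, we get, uniformly in $t$,
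\begin{equation}\label{eq:outer}
\beta(t)N(t)/N_0(t)\le\exp\big(m\,[C(w)+\theta w+U(\theta)]+o(n)\big).
\end{equation}
For $w>0$ choose $e^\theta=(2-w)/(2w)$. Then
\[
C(w)+\theta w=2\ln\frac{3(2-w)}4=-2\ln\frac{2+e^{-\theta}}3,
\]
so the bracket in \eqref{eq:outer} equals $\Gamma(\theta)$. It is negative by Lemma~\ref{lem:gamma}, as $w\ne2/3$. For $w=0$ the bracket tends to $\lim_{\theta\to\infty}\Gamma(\theta)<0$ as $\theta\to\infty$. By continuity in $w$ and compactness, finitely many values of $\theta$ show that this whole range contributes $e^{-\Omega(n)}$ to the sum in \eqref{eq:second}.

Under $\beta$ the variable $x$ is asymptotically normal with variance $2/9$. By \eqref{eq:central}, \eqref{eq:dominate} and dominated convergence,
\[
\frac{\E Z^2}{(\E Z)^2}\sim\nu^{-1/2}\Big(1-\frac32\Big(1-\frac1\nu\Big)\Big)^{-1/2}=\sqrt{\frac2{3-\nu}}\longrightarrow\Big(1-\frac d2\Big)^{-1/2}.\qedhere
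\]
\end{proof}

\begin{lemma}\label{lem:ssc}
Under the same assumptions, $Z/\E Z$ converges in distribution to an almost surely positive random variable.
\end{lemma}

\begin{proof}
For $\ell\ge1$ let $X_\ell$ count the cycles through $\ell$ variables and $\ell$ clauses in the incidence multigraph. There are $\sum_vd_v(d_v-1)\sim3md$ ordered pairs of distinct copies of one variable, and $6m$ ordered pairs of distinct slots of one clause. The usual factorial moment computation shows that the $X_\ell$ are asymptotically independent and Poisson, with means
\[
\lambda_\ell=\frac1{2\ell}\Big(\frac{3md\cdot6m}{(3m)^2}\Big)^\ell=\frac{(2d)^\ell}{2\ell}.
\]

The law reweighted by $Z/\E Z$ is a mixture, over balanced $A$ with $S(A)=m$, of the following models. One uniformly random slot of each clause is declared true. The $m$ true copies are matched uniformly to the true slots, and the $2m$ false copies to the false slots. By balance, $\sum d_v(d_v-1)$ is asymptotic to $md$ over the true variables and to $2md$ over the false ones.

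In the expected cycle count, a true variable and its two matching edges thus contribute a factor $md/m^2$, and a false variable contributes $2md/(2m)^2$. A clause contributes $2m$ for each of the ordered patterns true--false, false--true and false--false, and $0$ for true--true. The same factorial moment computation now gives independent Poisson limits, uniformly in $A$, with means
\[
\frac1{2\ell}\operatorname{tr}\begin{pmatrix}0&2d\\ d&d\end{pmatrix}^{\ell}=\frac{(2d)^\ell+(-d)^\ell}{2\ell}=\lambda_\ell(1+\delta_\ell),\qquad\delta_\ell=\Big(-\frac12\Big)^\ell.
\]
Finally $\sum_\ell\lambda_\ell\delta_\ell^2=\sum_\ell(d/2)^\ell/(2\ell)=-\frac12\ln(1-d/2)$. By Lemma~\ref{lem:moments}, Proposition~\ref{prop:janson} applies.
\end{proof}

In particular $\Phi(n,r)$ is w.h.p. satisfiable. The same computation also describes a pair of solutions. By a \emph{local statistic} we mean a bounded function $F(v)$ of the isomorphism type of the neighborhood of $v$ of some fixed radius, with each variable labeled by its values in two assignments $A,B$. Let $\overline F$ be its expectation at the root of $\cT_d$, when $A$ and $B$ are broadcast solutions that are independent given the tree.

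\begin{lemma}\label{lem:pair}
Let $r\le0.57$, and fix $\e>0$ and finitely many local statistics. W.h.p. $\Phi(n,r)$ has solutions $A,B$ such that $|n^{-1}\sum_vF(v)-\overline F|\le\e$ for each of these statistics $F$.
\end{lemma}

\begin{proof}
We again work in the configuration model. Define the \emph{planted law} on triples $(\Phi,A,B)$, where $A$ and $B$ are balanced solutions of $\Phi$, by giving each triple the probability $\Pr[\Phi]\mu(A)\mu(B)/\E Z^2$.

Under this law $\Pr[T=t]$ is proportional to the $t$th term of \eqref{eq:second}. So by the proof of Lemma~\ref{lem:moments}, $x=(T-m/3)/\sqrt m$ is bounded in probability. Where $x$ is bounded, the law of $(A,B)$ has density $O(\beta(t)/N_0(t))=O(n)$ with respect to $\mu\otimes\mu$. By Hoeffding's inequality, w.h.p. the values $11,10,01,00$ therefore occur $n_j/9$, $2n_j/9$, $2n_j/9$, $4n_j/9$ times in every $V_j$, up to errors of at most $n^{2/3}$.

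Given $(A,B)$, exactly $T\sim m/3$ clauses have slot values $\{11,00,00\}$, and the others have $\{10,01,00\}$. For each of the four values, the copies with that value are matched uniformly to the slots with that value, and the four matchings are independent.

Explore this model from a random variable. The root has value $11,10,01,00$ with limiting probabilities $\frac19,\frac29,\frac29,\frac49$. Each variable reached has asymptotically $\Po(d)$ further clauses, whatever its value. A copy of value $00$ enters each of the two kinds of clause with limiting probability $1/2$, and for the other values the kind of clause is determined. This is the law of $\cT_d$ with two independent broadcast solutions. Explorations from two random variables are asymptotically independent. By Chebyshev's inequality the required estimates hold w.h.p. under the planted law.

Let $Z_{\rm bad}$ be the sum of $\mu(A)\mu(B)$ over the pairs of balanced solutions that violate one of the estimates. We have shown that $\E Z_{\rm bad}=o(\E Z^2)=o((\E Z)^2)$. By Markov's inequality and Lemma~\ref{lem:ssc}, w.h.p. $Z_{\rm bad}<Z^2$, so some pair violates none of them.
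\end{proof}

It remains to move such a pair further apart. Relative to a solution, call a clause \emph{soft} if it contains a false variable of degree one. Let $v$ be a true variable of degree $j\ge1$ whose clauses are all soft. The \emph{star move} at $v$ flips $v$ together with one false variable of degree one from each clause of $v$. It changes $j+1$ variables and produces a solution. Each clause has only one true variable, so star moves at different variables involve disjoint sets of clauses and can be combined freely.

In $\cT_d$ the child clauses of a true variable are soft independently, each with the probability $a$ of \eqref{eq:Q}. Given that the root is true, the expected size of its star move, counted as $0$ if there is none, is
\begin{equation}\label{eq:star}
\sum_{j\ge1}p_ja^j(j+1)=\sigma .
\end{equation}
Sizes of moves are unbounded. We only need lower bounds on their totals, so here and below we apply Lemma~\ref{lem:pair} to their truncations at a large constant.

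Take $A,B$ from Lemma~\ref{lem:pair}. Up to an arbitrarily small multiple of $n$, they differ on $\frac49(1-e^{-d})n$ non-isolated variables. Apply to $B$ all star moves at variables that are true in both $A$ and $B$. These moves flip only variables on which $A$ and $B$ agreed. With the same accuracy, they increase the distance by at least $\sigma n/9$. Finally, give $A$ and $B$ opposite values on all isolated variables. The distance is then at least
\begin{equation}\label{eq:reach}
\Big(\frac49(1-e^{-d})+\frac\sigma9+e^{-d}-\e\Big)n=(1-Q(r)-\e)n .
\end{equation}
This proves part (b). \qed

\section{Proof of the absence of a gap (Theorem~\ref{thm:main} (c))}

In this section intervals are intervals of integers. The first two lemmas hold for every instance $\Phi$.

\begin{lemma}\label{lem:fill}
Let $A,B_0,\ldots,B_s$ be solutions that agree on the isolated variables, and suppose that $\dist(B_i,B_{i+1})\le I$ for all $i<s$. Then $\cD(\Phi)$ contains $[\dist(A,B_0),\ \dist(A,B_s)+I]$.
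\end{lemma}

\begin{proof}
Flipping isolated variables in $B_i$ shows that $\cD(\Phi)$ contains $[\dist(A,B_i),\ \dist(A,B_i)+I]$. Consecutive intervals of this form intersect.
\end{proof}

If $A$ and $B$ are solutions, every clause contains either zero or two variables on which they differ. Their \emph{difference graph} has these variables as vertices, with one edge for each clause that contains two of them. Flipping in $A$ any union of components of this graph gives a solution, because on each clause the result coincides with $A$ or with $B$.

\begin{lemma}\label{lem:top}
Suppose that $\Phi$ is satisfiable and $I\ge1$, and let $D=\max\cD(\Phi)$. Then $\cD(\Phi)$ contains $[m+n/I,\ D]$.
\end{lemma}

\begin{proof}
Take solutions $A,B$ at distance $D$, and change $B$ so that it agrees with $A$ on the isolated variables. Now $\dist(A,B)\ge D-I$. Call a component of the difference graph \emph{large} if it has more than $I$ vertices. There are fewer than $n/I$ large components. A component with $s$ vertices has at least $s-1$ edges, and the graph has at most $m$ edges. So the large components have at most $m+n/I$ vertices in total.

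Let $B_0$ be $A$ with all large components flipped. Flip the other components one at a time until $B$ is reached, and apply Lemma~\ref{lem:fill}.
\end{proof}

The distances not covered by Lemma~\ref{lem:top} need to be produced at one density only.

\begin{lemma}\label{lem:bottom}
W.h.p. $\cD(\Phi(n,0.57))$ contains $[0,\ 0.5795n]$.
\end{lemma}

\begin{proof}
For $d=1.71$ we have
\[
e^{-d}=0.1808\ldots,\qquad a=0.3290\ldots,\qquad\sigma=0.3152\ldots,\qquad p_2=0.2644\ldots
\]
Take $A,B$ from Lemma~\ref{lem:pair}, for the finitely many statistics used below and a sufficiently small $\e$. Change $B$ so that it agrees with $A$ on the isolated variables. Each step below changes $O(\ln n)\le I$ variables, so Lemma~\ref{lem:fill} applies.

\emph{Distances from $0.31n$ to $0.5795n$.} In $\cT_d$ the two solutions differ at the root with probability $4/9$. Each child clause of a variable on which they differ has exactly one child on which they differ. So the component of the root in the difference graph is a Galton--Watson tree with offspring law $\Po(d)$. Its extinction probability exceeds $0.304$, because $e^{-d(1-0.304)}=0.3041\ldots>0.304$.

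Now $\frac49(1-0.304)<0.3094$. Hence, for a large constant $L$, the components with more than $L$ vertices in the difference graph of $A$ and $B$ contain fewer than $0.31n$ variables in total. Let $B_0$ be $A$ with these components flipped. Flip the remaining components one at a time, reaching $B$. Then perform, one at a time, the star moves used for \eqref{eq:reach}. Since $1-Q(0.57)>0.5799$, Lemma~\ref{lem:fill} gives all distances in $[0.31n,\ 0.5795n]$.

\emph{Distances from $0$ to $0.32n$.} Here we use $A$ alone. By \eqref{eq:star}, its star moves flip, per variable of $\Phi$ and up to an arbitrarily small error, at least
\[
\sigma/3>0.1050
\]
variables. We add a second family of moves. Call a clause \emph{ready} if all other clauses of its true variable are soft. Call a non-isolated false variable \emph{eligible} if all of its clauses are ready. A \emph{bridge} is an eligible variable of degree two that is the only eligible variable in each of its clauses.

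Let $u$ be a bridge. Neither clause of $u$ is soft, since a false variable of degree one in a ready clause is eligible. So the true variables $v_1,v_2$ of these two clauses are distinct, and each lies in exactly one clause that is not soft. The \emph{bridge move} at $u$ flips $u$, $v_1$ and $v_2$, together with one false variable of degree one from every other clause of $v_1$ or $v_2$. It produces a solution, and all flipped variables occur only in clauses of $v_1$ and $v_2$.

There is no star move at $v_1$ or $v_2$. Moreover $v_i$ determines $u$, as the only eligible variable in its only clause that is not soft. Hence all star moves and bridge moves involve pairwise disjoint sets of clauses, and they can be combined freely.

In $\cT_d$ a child clause of a false variable is ready with probability $y=e^{-d(1-a)}=0.3174\ldots$ Given that it is ready, its true child has $\Po(da)$ child clauses, and independently its false child fails to be eligible with probability $1-e^{-d(1-y)}=0.6887\ldots$ The expected size of the bridge move at the root, counted as $0$ if there is none, is therefore
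\[
\frac23\,p_2\,y^2\big(1-e^{-d(1-y)}\big)^2(3+2da)>0.0347 .
\]
Start from $B_0=A$ and perform all star moves and bridge moves, one at a time. Since $0.1050+0.0347+0.1808>0.32$, Lemma~\ref{lem:fill} gives all distances in $[0,\ 0.32n]$.
\end{proof}

Now let $r\le0.57$, and realize $\Phi=\Phi(n,r)$ as the first $m$ clauses of $\Phi(n,0.57)$. Every solution of the larger formula solves $\Phi$, so w.h.p. $\cD(\Phi)$ contains $[0,\ 0.5795n]$. W.h.p. we also have $m+n/I\le0.57n+O(1)$, and Lemma~\ref{lem:top} supplies all remaining distances up to $D$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Remarks}

Lemmas~\ref{lem:fill} and~\ref{lem:top} restrict the position of a gap at every density. If $\Phi$ is satisfiable, a missing distance below the diameter must lie between $I$ and $m+n/I$. So, up to $o(1)$, an overlap gap in random 3-Exact Cover can occur only in the region
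\[
r>0.57,\qquad 1-r\le q\le1-e^{-3r}.
\]

Corollary~\ref{cor:q} (ii) shows that neither bound of \cite{IN} is tight for $k=3$ and small $q$. Their lower bound is $(1+o(1))q/3$. For their upper bound, consider pairs of assignments in which the values $11,10,01,00$ have frequencies $\frac q2,\frac{1-q}2,\frac{1-q}2,\frac q2$. There are at least $2^{n-o(n)}$ such pairs, and each satisfies a random clause with probability at least $\frac34q(1-q)^2-o(1)$. So the first moment bound is at least $(1-o(1))\ln2/\ln(1/q)$ as $q\to0$, which exceeds the threshold by an unbounded factor.

The constant $0.57$ is close to the limit of our second moment argument. At $r=0.58$ one finds $\Gamma(\ln4)\approx0.002$, so Lemma~\ref{lem:gamma} fails there. The weight $\mu$ and the balance condition make a variable true with probability $1/3$ whatever its degree. This is what makes independent pairs a stationary point of the exponent in \eqref{eq:second}, but it leaves out all solutions in which the truth values depend on the degrees.

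\section{Conclusions}

For $k=3$, the overlap gap expected in \cite{IN} is absent at all densities up to $0.57$. This range contains every density at which the formula was previously known to be satisfiable, and about nine tenths of the predicted satisfiable phase.

The main open question is whether a gap appears in the remaining part. Extending our argument would take a second moment whose weights depend on deeper neighborhoods, as well as larger families of local moves. It would also be interesting to determine the minimum overlap for $r\le0.57$, where our two bounds agree only to first order in $r$.

\end{document}
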